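# The Sample Complexity of Learning to Communicate Reliably over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Poor proved that training data suffice to choose a decoding metric and a code rate for an unknown discrete memoryless channel (DMC), losing at most $\epsilon$ of the mutual information with probability $1-\delta$. For $A$ inputs and $B$ outputs, their guarantee needs order $(AB/\epsilon)^2\ln(AB/\delta)$ training pairs or more. We show that, up to universal constants, the necessary and sufficient number is
$$\frac{AB}{\epsilon}+\frac{\ln^2(\min\{A,B\})\,\ln(1/\delta)}{\epsilon^2}.$$
The converse holds even if the learner designs arbitrary codebooks of the given composition together with the metric, so it is not an artifact of random coding. We also determine the sample complexity of learning the metric alone, and the exact leading constant for learning a metric and a rate as $\epsilon\to0$.

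## I. Introduction

A receiver without a channel model must be configured from training data, and each training pair costs a channel use. Liu, Zhang and Poor [1] posed this task as a PAC (probably approximately correct) learning problem. Their virtual sample algorithm finds a good decoding metric [1, Theorem 2], and an added entropy estimate yields a safe code rate [1, Theorem 3]. They left open the sample size of the second result and proved no converse for general algorithms.

This paper determines the sample complexity of both tasks. We first let the number of virtual samples follow the observed frequencies, and obtain a guarantee for the metric that is linear instead of quadratic in $AB/\epsilon$. We then prove matching lower bounds. The main difficulty is that a carefully designed code can beat random coding under a mismatched metric. We handle arbitrary codes by softening the channel output, which makes reliability a convex property of the channel.

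The strongest earlier upper bounds that we know of come from distribution estimation. Mourtada [2] found the optimal high-probability rate in relative entropy (see also [3]), and Louati [4] transferred it to conditional distributions. Combined with the rate bound used in [1], these results give a good metric from $O((AB+\ln(AB)\ln(1/\delta))/\epsilon)$ pairs. We show that the factor $\ln(AB)$ can be reduced for unbalanced alphabets, and we identify its correct replacement. The lower bounds of [2]–[4] do not apply here, since a good metric need not be close to the channel law.

Terms of the form $\ln^2(\cdot)/\epsilon^2$ are familiar from entropy estimation [5], [6], and our treatment of that term uses standard methods. The role of convexity in single-metric decoding of random codes goes back to [7], [8]. Converses through auxiliary channels were developed for one known channel in [9], [10]. Other learning problems for unknown channels appear in [11], [12].

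Section II defines the learning problems and Section III states the results. Section IV compares the guarantees numerically, Section V explains the proofs, and Section VI concludes. Complete proofs are in the appendices.

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ have sizes $A,B\ge2$, and $m=\min\{A,B\}$. An input distribution $p$ and a channel $w$ give the joint probability mass function (PMF) $P=p\times w$. Its mutual information is $I(P)$ and its information density is $\iota(x,y)=\ln\frac{P(x,y)}{P(x)P(y)}$. Information is measured in nats. Relative entropy is $D(\cdot\|\cdot)$, and $d(\cdot\|\cdot)$ is its binary version. The symbol $\asymp$ denotes equality up to universal constant factors. We put
$$\ell=\log_2(m+1),\qquad \Lambda(\epsilon)=\ln\min\{2AB,\ m(2+24/\epsilon)\}>1 .$$

### B. Communication Model

A codebook $\mathcal C$ lists $M$ words of $\mathcal X^T$. Its rate is $\ln(M)/T$, and its composition is the average type of its words. A metric $k:\mathcal X\times\mathcal Y\to[0,\infty)$ gives the word $\mathbf x$ the score $\prod_t k(x_t,y_t)$. For a uniform message, $P_e(\mathcal C,w,k)$ is the probability that another message scores at least as high as the one sent. Breaking ties at random would change it by at most a factor of two.

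A *scheme* of rate $r$ and composition $p$ is a sequence of pairs $(\mathcal C,k)$ whose lengths, rates and compositions tend to $\infty$, $r$ and $p$. It is *reliable* on $w$ if $P_e(\mathcal C,w,k)\to0$.

## II. Problem Formulation

The LM rate of a metric is
$$I_{\rm LM}(P,k)=\min\big\{I(\tilde P):\ \tilde P\text{ has the marginals of }P,\ \ E_{\tilde P}\ln k\ge E_P\ln k\big\}. \tag{1}$$
This definition treats the two alphabets symmetrically. If $r<I_{\rm LM}(P,k)$, then random constant-composition codebooks of rate $r$, with types approximating $p$, have an expected error probability that decays exponentially in $T$ [13], [14].

A learning algorithm, possibly randomized, receives a training set $S$ of $n$ i.i.d. pairs from $P$. We consider three goals.

1. *Metric:* return $K$ with $I_{\rm LM}(P,K)\ge I(P)-\epsilon$.
2. *Metric and rate:* return $(K,R)$ with $I(P)-\epsilon\le R\le I_{\rm LM}(P,K)$.
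3. *Scheme:* given $p$ as well, return a scheme of composition $p$ and rate at least $I(P)-\epsilon$ that is reliable on $w$.

Let $n_K(\epsilon,\delta)$, $n_R(\epsilon,\delta)$ and $n_C(\epsilon,\delta)$ be the least $n$ for which some algorithm meets the respective goal with probability greater than $1-\delta$ for every $p$ and $w$.

The first two goals are those of [1]. The third makes no reference to the LM rate, and
$$n_C(\epsilon',\delta)\le n_R(\epsilon,\delta)\qquad\text{for all }\epsilon'>\epsilon. \tag{2}$$
Indeed, given a successful $(K,R)$, draw random codebooks of rate $R-(\epsilon'-\epsilon)$, or use a single codeword if this number is not positive. The expected error probabilities are summable, so the scheme is almost surely reliable.

## III. Theoretical Results

Let $N_{xy}$ count the occurrences of $(x,y)$ in $S$. Put $N_y=\sum_xN_{xy}$ and $\hat P(x,y)=N_{xy}/n$.

**Definition 1.** For $\gamma>0$ and $A\le B$, the *$\gamma$-adaptive virtual sample ($\gamma$-AVS) algorithm* returns
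$$K(x,y)=N_{xy}+\mu_y,\qquad \mu_y=\frac{\gamma}{A}\Big(\frac nB+N_y\Big).$$
For $A>B$, the two alphabets exchange roles.

Half of the virtual samples are spread evenly. The other half follow the empirical distribution on the larger alphabet.

**Theorem 1.** *Let $\epsilon>0$, $0<\delta<1$ and*
$$n\ge\frac{48AB+32\Lambda(\epsilon)\ln(4/\delta)}{\epsilon}.$$
*For every $P$, the $(\epsilon/4)$-AVS metric satisfies $\Pr[I_{\rm LM}(P,K)>I(P)-\epsilon]>1-\delta$.*

For binary inputs and fixed $\epsilon$, the factor $\Lambda(\epsilon)$ stays bounded as $B\to\infty$, unlike the factor $\ln(AB)$ obtained from [2], [4]. A code rate is found by backing off from the empirical mutual information.

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta<1$ and*
$$n\ge\frac{96AB}{\epsilon}+\frac{256\,\ell^2\ln(6/\delta)}{\epsilon^2}.$$
*Let $K$ be the $(\epsilon/8)$-AVS metric and $R=\max\{0,I(\hat P)-3\epsilon/4\}$. For every $P$,*
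$$\Pr[I(P)-\epsilon\le R\le I_{\rm LM}(P,K)]>1-\delta .$$

Neither sample size can be improved by more than a constant factor.

**Theorem 3.** *For all $A,B\ge2$, $0<\epsilon<1/100$ and $0<\delta\le1/8$,*
$$n_R(\epsilon,\delta)\asymp n_C(\epsilon,\delta)\asymp\frac{AB}{\epsilon}+\frac{\ln^2(m)\ln(1/\delta)}{\epsilon^2},
\qquad
n_K(\epsilon,\delta)\asymp\frac{AB+\Lambda(\epsilon)\ln(1/\delta)}{\epsilon}.$$

For fixed alphabets, a metric therefore costs order $1/\epsilon$ pairs and a rate costs order $1/\epsilon^2$. This proves a separation suggested by the experiments in [1].

Theorem 3 also separates metric decoding from universal decoding. The maximum mutual information decoder [15] needs training only to set the rate. For fixed $\epsilon$ and $\delta$, that takes $O(AB/\ln(AB))$ pairs by [5], [6]. Every design with a product metric needs order $AB$ pairs.

Because the metric is cheap for small $\epsilon$, classical estimation theory gives the exact constant. Let $V$ be the supremum of $\mathrm{Var}[\iota(X,Y)]$ over all PMFs on $\mathcal X\times\mathcal Y$. Define $z_\delta$ by $\Pr[|\mathcal N(0,1)|>z_\delta]=\delta$.

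**Theorem 4.** *For fixed $A$, $B$ and $0<\delta<1$, we have $\lim_{\epsilon\to0}\epsilon^2n_R(\epsilon,\delta)=4Vz_\delta^2$.*

## IV. Numerical Evaluations of the Guarantees

In nats, [1, Theorem 2] assumes $n^{1-\alpha}\ge AB/\epsilon$ and $n^{2\alpha-1}\ge\frac12\ln(AB/\delta)$. For every choice of the parameter $\alpha$, these conditions force
$$n\ge\tfrac12(AB/\epsilon)^2\ln(AB/\delta).$$
The proof of [1, Theorem 3] needs at least as many pairs. The table evaluates the two guarantees for the metric at a loss of $0.05$ bit and $\delta=0.1$, the values used in [1].

| $(A,B)$ | [1, Theorem 2] | Theorem 1 |
|---|---|---|
| $(2,3)$ | $6.1\times10^4$ | $1.7\times10^4$ |
| $(16,16)$ | $2.1\times10^8$ | $3.8\times10^5$ |
| $(256,256)$ | $2.4\times10^{13}$ | $9.1\times10^7$ |

## V. Proof Sketch of the Theorems

The upper bounds rest on two lemmas.

**Lemma 1.** *Let $\gamma,s>0$ and $\gamma n\ge12AB+8\Lambda(4\gamma)s$. With probability at least $1-3e^{-s}$, we have $D(\hat P\|P)\le\gamma$ and the $\gamma$-AVS metric satisfies $I(P)-I_{\rm LM}(P,K)<4\gamma$.*

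As in [2], the proof isolates the letters that are badly underrepresented in $S$. Each such letter costs a logarithmic factor. The two kinds of virtual samples cap this factor at the two values appearing in $\Lambda$.

**Lemma 2.** *Let $\bar\iota=\frac1n\sum_i\iota(X_i,Y_i)$. Then $|I(\hat P)-\bar\iota|\le D(\hat P\|P)$ and $Ee^{|\iota|/\ell}\le2$. For $0<v\le2\ell$,*
$$\Pr[|\bar\iota-I(P)|>v]\le2e^{-nv^2/(4\ell^2)}.$$

For the lower bounds, we show that one output of the learner can serve only a small part of a suitable family of channels. For the LM rate, this follows from a simple convexity property in the spirit of [7], [8].

**Lemma 3.** *Suppose finitely many PMFs $P_\sigma$ have the same marginals and satisfy $I_{\rm LM}(P_\sigma,k)\ge r$. Then every mixture $\bar P$ of them has $I(\bar P)\ge r$.*

For arbitrary codes we need a specific family. Let $A'=\lfloor A/2\rfloor$, $B'=\lfloor B/2\rfloor$ and $F=A'B'\ge AB/9$. Label inputs $(i,a)$ and outputs $(j,b)$, where $1\le i\le A'$, $1\le j\le B'$ and $a,b\in\{\pm1\}$. Let $p$ be uniform on the labeled inputs. For $0<\eta\le1/5$ and $v\in[-1,1]^F$, define
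$$w_v(j,b\mid i,a)=\frac{1+\eta\,ab\,v_{ij}}{2B'}. \tag{3}$$
A leftover output never occurs. A leftover input produces a uniformly distributed labeled output.

**Lemma 4.** *Suppose a scheme of rate $r$ and composition $p$ is reliable on $w_\sigma$ for every $\sigma$ in a set $G\subseteq\{\pm1\}^F$. Then $r\le16\eta^2\|v\|_2^2/F$ for every $v$ in the convex hull of $G$.*

To prove Lemma 4, we replace the output sign $b$ by a real number that depends affinely on $v$. This raises the error probability by at most a factor of $12$. The decoding regions are convex, so the softened channels on which the scheme is reliable form a convex set, and Fano's inequality applies to each of them.

Lemma 4 keeps the convex hull of $G$ far from the origin. Hence $G$ is an exponentially small part of the cube, while each training pair carries only $O(\epsilon)$ nats about $\sigma$.

## VI. Conclusion

We have found the order of the training size needed for reliable communication with a learned metric, jointly in both alphabet sizes, the accuracy and the confidence. A smoothed count table attains it, and freedom in the design of the codebook does not reduce it. We have not optimized the universal constants, and the finite-sample lower bounds are proved only for $\epsilon<1/100$ and $\delta\le1/8$.

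## References

[1] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[2] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," arXiv:2504.21787.

[3] D. van der Hoeven, J. Olkhovskaia, and T. van Erven, "Nearly minimax discrete distribution estimation in Kullback-Leibler divergence with high probability," arXiv:2507.17316.

[4] S. Louati, "Minimax conditional distribution estimation under Kullback–Leibler loss," arXiv:2612.31097.

[5] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[6] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

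[7] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[8] E. Abbe and L. Zheng, "Linear universal decoding for compound channels: A local to global geometric approach," arXiv:0809.5217.

[9] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785.

[10] A. Somekh-Baruch, "A single-letter upper bound on the mismatch capacity via multicast transmission," arXiv:2007.14322.

[11] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 3, 2022.

[12] M. A. Tope and J. M. Morris, "A PAC-bound on the channel capacity of an observed discrete memoryless channel," in *Proc. CISS*, 2021.

[13] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

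[14] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[16] R. Agrawal, "Finite-sample concentration of the empirical relative entropy around its mean," arXiv preprint, 2022.

[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, no. 1, 1983.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A. Lemmas Used in the Proofs

Put $g(a,b)=a\ln(a/b)-a+b\ge0$, with $g(0,b)=b$. For $u>0$,
$$N\le u/6\ \Rightarrow\ u\le2g(N,u),\qquad\quad N\ge u/6\ \Rightarrow\ g(u,N)\le2g(N,u). \tag{4}$$
To see this, let $r=N/u$. The first claim holds because $r\ln r-r+1$ decreases on $[0,1]$ and exceeds $1/2$ at $r=1/6$. The second says that $f(r)=(2r+1)\ln r-3(r-1)$ is nonnegative for $r\ge1/6$. This holds because $f$ is convex on $[1/2,\infty)$ with $f(1)=f'(1)=0$, and concave on $[1/6,1/2]$ with $f(1/6)>0$.

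Two further lemmas are needed. The first adapts the negative association method of [16].

**Lemma 5.** *Let $(N_z)_{z\in\mathcal Z}$ be multinomial with means $u_z$, and let $h_z=g(N_z,u_z)$. For $a,\lambda,s>0$, put $\phi_{a,\lambda}(h)=h\min\{\lambda,a+h/3\}$. With probability at least $1-e^{-s}$,*
$$\sum_z\phi_{a,\lambda}(h_z)\le4(a+1)|\mathcal Z|+4\lambda s .$$

*Proof.* Write $\phi=\phi_{a,\lambda}$, $h_z^+=h_z\mathbf 1\{N_z>u_z\}$ and $h_z^-=h_z\mathbf 1\{N_z<u_z\}$. The Chernoff bounds state that $\Pr[N_z\ge j]\le e^{-g(j,u_z)}$ for $j\ge u_z$, and $\Pr[N_z\le j]\le e^{-g(j,u_z)}$ for $j\le u_z$. Hence each $h_z^\pm$ is stochastically dominated by a standard exponential variable $\xi$.

Let $t=1/(2\lambda)$. Since $t\phi(\xi)\le\xi/2$, convexity gives
$$Ee^{t\phi(\xi)}-1\le2t\,E\big[(a+\xi/3)(e^{\xi/2}-1)\big]=2t(a+1).$$
Multinomial counts are negatively associated [17]. Thus $E\prod_zf_z(N_z)\le\prod_zEf_z(N_z)$ for nonnegative functions $f_z$ that are all nondecreasing or all nonincreasing. For either sign, it follows that
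$$E\exp\Big(t\sum_z\phi(h_z^\pm)\Big)\le e^{2t(a+1)|\mathcal Z|}.$$
By the Cauchy–Schwarz inequality, $E\exp(\frac t2\sum_z\phi(h_z))$ obeys the same bound. Markov's inequality finishes the proof. ∎

**Lemma 6.** *Let $\delta\le1/8$. Suppose an event concerning the learner's output has probability at least $1/2$ when $S\sim P_0^n$, and at most $\delta$ when $S\sim P_1^n$. Then $nD(P_0\|P_1)\ge\frac16\ln(1/\delta)$.*

*In particular, suppose a learner fails with probability at most $\delta$ on each member of a finite family $\{P_\sigma\}$, and no output succeeds for more than half of the family. Then $n\max_\sigma D(P_0\|P_\sigma)\ge\frac16\ln(1/\delta)$ for every $P_0$.*

*Proof.* By data processing,
$$nD(P_0\|P_1)\ge d(\tfrac12\|\delta)\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta).$$
For the second claim, averaging gives a $\sigma$ such that, under $P_0^n$, the output fails for $P_\sigma$ with probability at least $1/2$. ∎

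### A. Proof of Lemma 1

By symmetry, assume $A\le B$. Write $\Lambda=\Lambda(4\gamma)=\ln\min\{2AB,A(2+6/\gamma)\}$. Let $u_{xy}$ and $u_y$ be the means of $N_{xy}$ and $N_y$, and put $h_{xy}=g(N_{xy},u_{xy})$ and $h_y=g(N_y,u_y)$.

We apply Lemma 5 three times, using $\phi_{1,1}(h)=h$ and $1+\ln A<A$. With probability at least $1-3e^{-s}$,
$$nD(\hat P\|P)=\sum_{x,y}h_{xy}\le8AB+4s\le\gamma n, \tag{5}$$
$$\sum_{x,y}\phi_{1,\Lambda}(h_{xy})\le8AB+4\Lambda s,\qquad\sum_y\phi_{\ln A,\Lambda}(h_y)<4AB+4\Lambda s. \tag{6}$$
Assume these bounds. By (5) and data processing, every $h_{xy}$ and every $h_y$ is at most $\gamma n$. Also,
$$\mu_y\ge\frac{\gamma n}{AB}\ge12,\qquad\mu_y\ge\frac{\gamma N_y}{A},\qquad\sum_yA\mu_y=2\gamma n. \tag{7}$$

Let $K(y)=\sum_xK(x,y)$ and $Q(x|y)=K(x,y)/K(y)$. Every $\tilde P$ that is feasible in (1) satisfies
$$H_{\tilde P}(X|Y)\le-E_{\tilde P}\ln Q(X|Y)\le-E_P\ln Q(X|Y).$$
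Consequently,
$$n\big(I(P)-I_{\rm LM}(P,K)\big)\le\sum_{y:\,u_y>0}L_y,\qquad L_y=\sum_xu_{xy}\ln\frac{P(x|y)}{Q(x|y)}. \tag{8}$$

*Case 1: $N_y\ge u_y/6$.* We have
$$L_y=\sum_xg(u_{xy},K(x,y))-g(u_y,K(y))\le\sum_xg(u_{xy},N_{xy}+\mu_y).$$
Fix $x$ and write $u,N,h,\mu$ for $u_{xy},N_{xy},h_{xy},\mu_y$. We claim that
$$g(u,N+\mu)\le\mu+2\phi_{1,\Lambda}(h). \tag{9}$$
If $u=0$, then $N=0$ and (9) is an equality. If $N\ge u/6>0$, then (4) gives $g(u,N+\mu)\le\mu+g(u,N)\le\mu+2h$, which implies (9).

If $N<u/6$, then $g(u,N+\mu)\le\mu+u\ln(u/\mu)$, and (4) gives $u\le2h\le2\gamma n$. Moreover $u\le u_y\le6N_y$. By (7),
$$u/\mu\le\min\{2AB,\ 6A/\gamma,\ h/6\}.$$
Hence $\ln(u/\mu)\le\min\{\Lambda,1+h/3\}$, and (9) follows.

*Case 2: $N_y<u_y/6$.* By (4), $u_y\le2h_y$, and so $N_y\le h_y/3$. Then (7) gives
$$\frac1{Q(x|y)}\le A+\frac{N_y}{\mu_y}\le A+\min\{AB,\ A/\gamma,\ h_y/3\}.$$
Therefore $L_y\le u_y\min\{\Lambda,\ln A+h_y/3\}\le2\phi_{\ln A,\Lambda}(h_y)$.

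Summing over both cases and using (6) and (7), we obtain
$$\sum_yL_y<2\gamma n+24AB+16\Lambda s\le4\gamma n .$$
Together with (8), this proves the lemma. ∎

### B. Proof of Lemma 2

Expanding the logarithms gives
$$I(\hat P)-\bar\iota=D(\hat P\|P)-D(\hat P_X\|P_X)-D(\hat P_Y\|P_Y).$$
Both marginal divergences lie in $[0,D(\hat P\|P)]$, which proves the first claim.

Next, $Ee^{\iota}=\sum_{x,y}P(x|y)P(y|x)\le m$ and $Ee^{-\iota}\le1$. Jensen's inequality gives $Ee^{|\iota|/\ell}\le(m+1)^{1/\ell}=2$. For $|t|\le1/\ell$, the exponential series then yields
$$Ee^{t\iota}\le1+tI(P)+t^2\ell^2E[e^{|\iota|/\ell}-1]\le e^{tI(P)+t^2\ell^2}.$$
The Chernoff bound with $t=\pm v/(2\ell^2)$ gives the last claim. ∎

### C. Proof of Lemma 3

Choose $\sigma$ minimizing $E_{P_\sigma}\ln k\in[-\infty,\infty)$. Then $\bar P$ is feasible in (1) for $P_\sigma$, so $I(\bar P)\ge I_{\rm LM}(P_\sigma,k)\ge r$. ∎

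### D. Proof of Lemma 4

Fix one pair $(\mathcal C,k)$ of the scheme. Replacing the zeros of $k$ by a small enough positive number preserves each of the finitely many strict inequalities between scores. This does not increase $P_e$ on any channel, so we may assume $k>0$.

Write $\ln k(x,(j,b))=k_0(x,j)+b\,k_1(x,j)$, and extend the logarithm of the score to real vectors $\mathbf u$ by
$$\Gamma(\mathbf x;\mathbf j,\mathbf u)=\sum_{t=1}^T\big[k_0(x_t,j_t)+u_tk_1(x_t,j_t)\big].$$

*The softened channel.* Let $\mathbf X$ be the codeword of a uniform message. Let $J_t$ be uniform on $\{1,\dots,B'\}$ and $Z_t$ uniform on $[-\frac12,\frac12]$, all independent of each other and of the message. Put $\theta_t=\eta\,a\,v_{iJ_t}$ if $X_t=(i,a)$, and $\theta_t=0$ if $X_t$ is the leftover input. Define
$$U_t^v=Z_t+\theta_t\,(2-4|Z_t|).$$
The map $z\mapsto z+\theta(2-4|z|)$ fixes $\pm\frac12$, and has the positive slopes $1\pm4\theta$ on the two halves of the interval. Therefore, given $(X_t,J_t)$, the variable $U_t^v$ lies in $[-\frac12,\frac12]$ and has mean $\theta_t$. Its relative entropy with respect to the uniform law is
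$$-\tfrac12\ln(1-16\theta_t^2)\le16\theta_t^2, \tag{10}$$
where we used $16\theta_t^2\le16/25$.

Let $\mathcal E_v$ be the event that, at $(\mathbf J,\mathbf U^v)$, another message has a value of $\Gamma$ at least as large as that of the message sent.

*Step 1: $\Pr[\mathcal E_\sigma]\le12P_e(\mathcal C,w_\sigma,k)$.* Given the message, $\mathbf J$ and $\mathbf Z$, draw independent signs $b_t$ with means $U_t^\sigma$. Averaging over $\mathbf Z$ shows that $(\mathbf J,\mathbf b)$ is distributed as the output of $w_\sigma$ for the input $\mathbf X$.

Now condition on a value of the message, $\mathbf J$ and $\mathbf Z$ in $\mathcal E_\sigma$, and fix a competing message that witnesses this event. Its lead over the sent message at $(\mathbf J,\mathbf b)$ is a nonnegative number plus
$$W=\sum_tc_t\xi_t,\qquad\xi_t=b_t-U_t^\sigma,$$
where the $c_t$ are constants. The $\xi_t$ are independent and centered, with $|\xi_t|\le\frac32$ and $E\xi_t^2\ge\frac34$. Hence $E\xi_t^4\le3(E\xi_t^2)^2$, and so $EW^4\le3(EW^2)^2$.

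If $EW^2>0$, the Hölder and Cauchy–Schwarz inequalities give
$$\frac{EW^2}3\le\frac{(EW^2)^3}{EW^4}\le(E|W|)^2=4\big(E[W\mathbf 1\{W>0\}]\big)^2\le4\,EW^2\,\Pr[W>0].$$
Thus $\Pr[W\ge0]\ge1/12$, which also holds if $EW^2=0$. When $W\ge0$, the original decoder errs. This proves Step 1.

*Step 2: convexity.* Let $v=\sum_{\sigma\in G}\pi_\sigma\sigma$ be a convex combination. Then $\mathbf U^v=\sum_\sigma\pi_\sigma\mathbf U^\sigma$. Since $\Gamma$ is affine in $\mathbf u$, a message that wins strictly at every $\mathbf U^\sigma$ also wins strictly at $\mathbf U^v$. Hence
$$\Pr[\mathcal E_v]\le\sum_{\sigma\in G}\Pr[\mathcal E_\sigma]\le12\sum_{\sigma\in G}P_e(\mathcal C,w_\sigma,k).$$
As $G$ is a fixed finite set, the right side tends to zero along the scheme.

*Step 3: the rate.* Bound the information that $(\mathbf J,\mathbf U^v)$ carries about the message by the conditional relative entropy with respect to the uniform law. Fano's inequality and (10) give
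$$(1-\Pr[\mathcal E_v])\ln M\le\ln2+16\sum_tE\theta_t^2 .$$
The compositions tend to $p$, so $\frac1T\sum_tE\theta_t^2\to\eta^2\|v\|_2^2/F$. Dividing by $T$ proves the lemma. ∎

## Appendix B. Proofs of the Theorems in Section III

### A. Proof of Theorem 1

Apply Lemma 1 with $\gamma=\epsilon/4$ and $s=\ln(4/\delta)$. ∎

### B. Proof of Theorem 2

Let $\gamma=\epsilon/8$ and $s=\ln(6/\delta)$. Since $\epsilon\le1$,
$$\epsilon\Lambda(\epsilon/2)\le\epsilon\ln(50m/\epsilon)\le\ln(50m)\le4\ell^2 .$$
The hypothesis of Lemma 1 therefore holds. Apply that lemma, and apply Lemma 2 with $v=\epsilon/8$. With probability at least $1-5e^{-s}>1-\delta$,
$$|I(\hat P)-I(P)|\le\epsilon/4,\qquad I_{\rm LM}(P,K)>I(P)-\epsilon/2 .$$
Then $I(P)-\epsilon\le I(\hat P)-3\epsilon/4<I_{\rm LM}(P,K)$. Since $I_{\rm LM}\ge0$, the claim follows. ∎

### C. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 and from (2). Letting $\epsilon'\downarrow\epsilon$ in (2) shows that it suffices to prove the lower bounds for $n_C$ and $n_K$. Put $L=\ln(1/\delta)$, and consider a learner that meets the relevant goal with $n$ pairs.

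*1) The term $AB/\epsilon$, for both goals.* Use the family (3) with $\eta=2\sqrt\epsilon<1/5$, and let $P_v=p\times w_v$. These PMFs are affine in $v$ and have the same marginals. The function $\psi(t)=d(\frac{1+t}2\|\frac12)$ satisfies $t^2/2\le\psi(t)\le t^2$, and
$$I(P_v)=D(P_v\|P_0)=\frac1F\sum_{i,j}\psi(\eta v_{ij}).$$
For $\sigma\in\{\pm1\}^F$ we thus have
$$2\epsilon\le I(P_\sigma)=D(P_\sigma\|P_0)\le4\epsilon,\qquad D(P_0\|P_\sigma)=-\tfrac12\ln(1-\eta^2)\le4\epsilon. \tag{11}$$

Fix an output of the learner, and let $G$ be the set of $\sigma$ for which it succeeds. If $G$ is nonempty, let $v$ be the point of least norm in its convex hull.

- For a scheme, the rate is at least $\epsilon=\eta^2/4$, so Lemma 4 gives $\|v\|_2^2\ge F/64$.
- For a metric, Lemma 3 gives $\eta^2/4\le I(P_v)\le\eta^2\|v\|_2^2/F$, so the same bound holds.

By the choice of $v$, every $\sigma\in G$ has $\langle\sigma,v\rangle\ge\|v\|_2^2>0$. Symmetry of the cube and Hoeffding's inequality now give
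$$2^{-F}|G|\le\kappa:=\min\{1/2,\ e^{-F/128}\}. \tag{12}$$

Draw $\sigma$ uniformly. The output succeeds for $\sigma$ with probability at least $7/8$ if $S\sim P_\sigma^n$. By (12), it does so with probability at most $\kappa$ if $S\sim P_0^n$ independently of $\sigma$. Data processing and (11) give
$$4n\epsilon\ge d(\tfrac78\|\kappa)\ge\tfrac78\ln\tfrac1\kappa-\tfrac58\ln2\ge\tfrac14\ln\tfrac1\kappa\ge\frac F{512},$$
where we used that the binary entropy of $1/8$ is less than $\frac58\ln2$. Lemma 6 also applies, by (12). We conclude that
$$n\ge\frac{AB}{18432\,\epsilon}\qquad\text{and}\qquad n\ge\frac L{24\epsilon}. \tag{13}$$

*2) The term $L\ln^2(m)/\epsilon^2$, for schemes.* Use $m$ letters of each alphabet, with $p$ uniform on them. Let $w^t$ copy its input with probability $t$ and otherwise output a uniform letter. The function $f(t)=I(p\times w^t)$ is convex, with $f(0)=0$ and
$$f(\tfrac12)=\frac{m+1}{2m}\ln(m+1)-\ln2\ge\frac{\ln m}{16}.$$
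For $m\ge8$, this inequality follows from $\ln2\le\frac13\ln m$. For $m\le7$, Pinsker's inequality gives $f(\frac12)\ge\frac18$, which suffices.

Let $\Delta=16\epsilon/\ln m<1/4$. By convexity, $f(\frac12+\Delta)-f(\frac12)\ge2\Delta f(\frac12)\ge2\epsilon$. A scheme that succeeds on $w^{1/2+\Delta}$ therefore has rate above $f(\frac12)$. By the converse to the coding theorem for composition $p$, it is not reliable on $w^{1/2}$. Data processing gives
$$D(p\times w^{1/2+\Delta}\,\|\,p\times w^{1/2})\le d(\tfrac12+\Delta\|\tfrac12)\le4\Delta^2 .$$
Lemma 6 now yields $n\ge L\ln^2(m)/(6144\epsilon^2)$. With (13), this proves the lower bound on $n_C$.

*3) The term $\Lambda(\epsilon)L/\epsilon$, for metrics.* We adapt the hidden rare letter construction of [2], [3] so that both marginals stay fixed. By symmetry, assume $m=A\le B$. Let
$$q=\min\{\lfloor B/m\rfloor,\lfloor1/(2\epsilon)\rfloor\},\qquad H=(m-1)q\ge\tfrac18\min\{B,m/\epsilon\}.$$
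Then $e^{\Lambda(\epsilon)}\le25\min\{B,m/\epsilon\}^2$, so $\Lambda(\epsilon)\le2\ln(40H)$. If $H<15$, then $\Lambda(\epsilon)<13$ and (13) suffices. Otherwise put $\tau=\epsilon/\ln(H/(2e))$. Then $\tau\le\epsilon$, $\tau q\le\frac12$ and $\Lambda(\epsilon)\le14\epsilon/\tau$.

Let $X$ be uniform on $\mathbb Z_m$ and independent of a pair $(J,Z)$, where $J$ is uniform on $\{1,\dots,q\}$. Let $Y=(X+Z,J)$. Under $P_*$, the shift $Z$ is always $0$. For each of the $H$ pairs $\sigma=(j,z)$ with $z\ne0$, define $P_\sigma$ as follows: when $J=j$, the shift equals $z$ with probability $\tau q$, and in all other cases it is $0$. The $P_\sigma$ have the same marginals and a common mutual information $I^*$, and
$$D(P_*\|P_\sigma)=-q^{-1}\ln(1-\tau q)\le2\tau .$$

Suppose a metric succeeds on a nonempty set $G$ of indices, and let $\bar P$ be the uniform mixture over $G$. For $\sigma\in G$, the event $(J,Z)=\sigma$ has probability $\tau$ under $P_\sigma$ and $\tau/|G|$ under $\bar P$. By Lemma 3, equality of the marginals and data processing,
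$$\epsilon\ge I^*-I(\bar P)=\frac1{|G|}\sum_{\sigma\in G}D(P_\sigma\|\bar P)\ge g(\tau,\tau/|G|)\ge\tau(\ln|G|-1).$$
Hence $|G|\le H/2$. Lemma 6 gives $n\ge L/(12\tau)\ge\Lambda(\epsilon)L/(168\epsilon)$. With (13), this proves the lower bound on $n_K$. ∎

### D. Proof of Theorem 4

*Upper bound.* Let $c>4Vz_\delta^2$, $n=\lceil c/\epsilon^2\rceil$ and $\gamma=\epsilon^{3/2}$. Return the $\gamma$-AVS metric and $R=\max\{0,I(\hat P)-\epsilon/2\}$. For small $\epsilon$, Lemma 1 applies with $s=\epsilon^{-1/4}$. By Lemma 2, outside an event of probability at most $3e^{-s}$, the output succeeds whenever
$$|\bar\iota-I(P)|\le\epsilon/2-5\gamma .$$

Take any sequence $\epsilon\to0$ and any accompanying sequence of PMFs. Along a subsequence, the variances of $\iota$ converge to some $V'\le V$. The third absolute moments are uniformly bounded by Lemma 2. Hence $\sqrt n(\bar\iota-I(P))$ converges in law to $\mathcal N(0,V')$, by Lyapunov's theorem if $V'>0$ and by Chebyshev's inequality if $V'=0$. Since
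$$\sqrt n\,(\epsilon/2-5\gamma)\to\sqrt c/2>z_\delta\sqrt V,$$
the worst-case failure probability is below $\delta$ for all small $\epsilon$.

*Lower bound.* Suppose $n_R(\epsilon,\delta)\le c/\epsilon^2$ along a sequence $\epsilon\to0$, where $0<c<4Vz_\delta^2$. With $n=\lfloor c/\epsilon^2\rfloor$ pairs, the statistic $R+\epsilon/2$ then estimates $I(P)$ to within $\frac12\sqrt{c/n}$, with probability above $1-\delta$ for every $P$.

The variance of $\iota$ is continuous in $P$, because $|\iota(x,y)|\le\ln(1/P(x,y))$. So some strictly positive PMF has a variance $V'$ with $c<4V'z_\delta^2$. At this PMF the multinomial model is differentiable in quadratic mean with nonsingular Fisher information. The gradient of $I$ is $\iota-1$, so the efficient variance for estimating $I$ is $V'$.

The local asymptotic minimax theorem [18, Theorem 8.11], applied to the loss $\mathbf 1\{|u|>\sqrt c/2\}$, shows that every sequence of estimators $\hat I_n$ satisfies
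$$\liminf_{n\to\infty}\ \sup_P\ \Pr\Big[|\hat I_n-I(P)|>\tfrac12\sqrt{c/n}\Big]\ge\Pr\big[|\mathcal N(0,V')|>\sqrt c/2\big]>\delta .$$
This is a contradiction. ∎
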